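# Minimax rates and exact constants for boundary estimation in supersmooth deconvolution problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density vanishes to the left of an unknown point $\tau$ of a known interval, jumps at $\tau$, and has $m\ge1$ bounded derivatives just to the right of $\tau$. A sample from it is contaminated by errors of known law, supersmooth of order $\beta$, whose characteristic function has no zeros. We show that $\tau$ can be estimated at the rate $(\ln n)^{-(m+1)(1+1/\beta)}$ without knowledge of $m$. Delaigle and Gijbels obtained $(\ln n)^{-m/\beta}$ under stronger assumptions. If the error has a finite moment of some positive order, the new rate is minimax, and it cannot be attained uniformly for a jump inside the support. We also determine the exact asymptotic minimax constant for normal errors, and for a class of heavy-tailed errors containing the Cauchy and Student laws. The lower bounds concern classes of densities whose support may be unbounded on the right.

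*Key words and phrases:* boundary points, deconvolution, exact constants, Hankel transform, minimax risk, Nikolskii constant, supersmooth errors.

## 1 Introduction

This paper is concerned with locating the endpoint of the support of a density when the observations carry additive measurement errors. The question arises in frontier estimation, and whenever a deconvolution density estimator has to be corrected near a boundary. We treat supersmooth errors, such as normal or Cauchy errors, for which deconvolution rates are typically logarithmic (Carroll and Hall (1988), Fan (1991)).

Delaigle and Gijbels (2003, 2006) estimate the endpoint by the steepest point of a deconvolution kernel estimator. Suppose the error is supersmooth of order $\beta$. Theorem 4.2 of their 2003 report gives the rate $(\ln n)^{-m/\beta}$, where $m\ge2$ is the number of bounded derivatives assumed away from the endpoint. For $m>2$ it also requires some derivatives of the density to vanish at the endpoint. Their analysis handles boundary points and interior jumps alike.

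We show that a boundary point is much easier to locate than an interior jump. The attainable rate is $(\ln n)^{-(m+1)(1+1/\beta)}$ for every integer $m\ge1$. Smoothness is needed only near the boundary, and no derivative has to vanish. For normal errors and $m=2$, the rate $(\ln n)^{-1}$ thus becomes $(\ln n)^{-9/2}$. When no right endpoint is imposed, we prove that this rate is optimal under a moment condition on the error. For normal errors, and for regular errors with a polynomial left tail, we also find the optimal constant. The ordinary smooth case is not considered.

Section 2 sets up the model. Section 3 defines the estimators and reviews related work, and Section 4 states the results. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 2 Contaminated data and boundary points

We observe $Y_j=X_j+Z_j$, $j=1,\dots,n$, where all the $X_j$ and $Z_j$ are independent. The $X_j$ have an unknown density $f$. The $Z_j$ have a known density $f_Z$ with characteristic function $\varphi_Z$. We consider left endpoints; right endpoints are handled by a change of sign.

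Fix $A<B$. For an integer $m\ge1$ and $L,d,\eta>0$, let $\mathcal F=\mathcal F(m,L,d,\eta)$ be the set of densities $f$ for which there is a point $\tau=\tau(f)\in[A,B]$ such that

- $f=0$ on $(-\infty,\tau)$ and $f(\tau^+)\ge d$;
- on $(\tau,\tau+\eta)$, the derivative $f^{(m-1)}$ exists and is Lipschitz with constant $L$.

Nothing is assumed beyond $\tau+\eta$. The maximal risk of an estimator and the minimax risk are
$$R_n(\hat\tau,\mathcal F)=\sup_{f\in\mathcal F}\{\mathrm E_f(\hat\tau-\tau(f))^2\}^{1/2},\qquad R_n(\mathcal F)=\inf_{\hat\tau}R_n(\hat\tau,\mathcal F).$$

The following condition is in force throughout. It covers all the supersmooth errors treated by Delaigle and Gijbels.

**Condition E.** The function $\varphi_Z$ has no real zeros, and $-\ln|\varphi_Z(t)|\sim|t|^\beta/\gamma$ as $|t|\to\infty$, for some $\beta,\gamma>0$.

For $N(0,\sigma^2)$ errors, $\beta=2$ and $\gamma=2/\sigma^2$. We write
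$$\ell=\ln n,\quad T=(\gamma\ell/2)^{1/\beta},\quad \Pi=\{\lambda\in\mathbb C:\operatorname{Re}\lambda>0\},\quad \mathcal Lf(\lambda)=\int e^{-\lambda x}f(x)\,dx .$$

## 3 The estimation method

The data determine the Fourier transform of $f$ at frequencies up to about $T$, and ordinary kernel methods accordingly use a bandwidth of order $1/T$. For a density on a half-line, however, $\mathcal Lf$ is analytic on $\Pi$. We shall see that this permits a bandwidth of order $1/(\ell T)$ at the boundary.

The method has a *general version* and, for $N(0,\sigma^2)$ errors, a sharper *normal version*. In the general version we measure the fit of a density $f$ by
$$\Delta_n^2(f)=\int_{-T}^T\Big|\frac1n\sum_je^{-itY_j}-\mathcal Lf(it)\varphi_Z(-t)\Big|^2dt .$$
In the normal version we use instead, with $\lambda=u+it$,
$$\Delta_n^2(f)=\iint_{u>0,\ |\lambda|<2T}\Big|\frac1n\sum_je^{-\lambda Y_j-\sigma^2\lambda^2/2}-\mathcal Lf(\lambda)\Big|^2e^{2u\tau(f)-\sigma^2|\lambda|^2}\,du\,dt .$$
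Call $f$ *compatible* if $\Delta_n(f)<e_n$, where $e_n=n^{-1/2}e^{\sqrt\ell}$.

Our first estimator, $\tau^*$, is the average of the infimum and the supremum of $\tau(f)$ over the compatible $f\in\mathcal F$. If there is no such $f$, we put $\tau^*=A$. Compatibility is an open condition on the sample, so $\tau^*$ is measurable.

The second estimator does not use $L$, $d$ or $\eta$. It requires a bandwidth and a kernel. The bandwidth is
$$h=\frac1{c\,\ell\,T},$$
where $c=c_\beta=\beta/\{\pi(\beta+1)\}$ in the general version and $c=c_*$ in the normal version. To define $c_*$, let $V_*$ be the largest subharmonic function on $\Pi$ lying below $Q_*(\lambda)=-\frac12(1-|\lambda|^2)_+$, and put
$$c_*=-\lim_{u\to+\infty}uV_*(u).$$
Lemma 5.1 shows that this limit exists and that $2/(3\pi)=c_2<c_*\le2/\pi$.

Let $\mathcal S$ be the space of real smooth functions on $[0,\infty)$ which decrease rapidly together with all their derivatives. For $g\in\mathcal S$ define
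$$Ig(x)=\int_x^\infty g(y)\,dy,\qquad \mathcal Hg(x)=\int_0^\infty J_0(2\sqrt{xy})\,g(y)\,dy,$$
where $J_0$ is the Bessel function. Let $\mathcal B$ consist of the functions $\mathcal Ha$, where $a\in\mathcal S$ has compact support in $[0,1)$. These functions are entire, so they are also defined for $x<0$.

**Definition 1.** For $K\in\mathcal B$, put $K_j=(-I)^jK$. We call $K$ a *kernel of order $m$* if $K(0)=1$ and $K_1(0)=\dots=K_m(0)=0$. We then write $\kappa_m(K)=\int_0^\infty|K_m|$.

The classes $\mathcal F_k=\mathcal F(1,k,1/k,1/k)$ increase with $k$. In each of them, fix a sequence that is dense for the metric $\|f-g\|_1+|\tau(f)-\tau(g)|$. Take the smallest $k$ whose sequence has a compatible term, let $\tilde f$ be the first such term, and put $\tilde\tau=\tau(\tilde f)$. For any density $f$ in these classes, define the diagnostic function
$$D_f(\theta)=\int K\Big(\frac{x-\theta}h\Big)f(x)\,dx .$$
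The estimator $\hat\tau_K$ is the smallest zero of $D_{\tilde f}$ in $[\tilde\tau-h^{3/2},\tilde\tau+h^{3/2}]$. If $\tilde f$ or this zero does not exist, we put $\hat\tau_K=A$. Both estimators are theoretical constructions, and we do not study their computation.

### Related methods

For ordinary smooth errors, Neumann (1997) found the minimax rate for a jump of a piecewise Lipschitz density. Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) treated higher smoothness and adaptation in white noise models. We take from the first of these two papers the idea of following a pilot estimate by a search for a zero.

For normal errors, a shifted sample extreme has the rate $(\ln n)^{-1/2}$ under power-type conditions at the endpoint; see Goldenshluger and Tsybakov (2004) and Brunel, Klusowski and Yang (2021). Meister (2006) uses estimated moments. Hall and Simar (2002) let the error variance tend to zero, and Kneip, Simar and Van Keilegom (2015) allow it to be unknown. These papers work under assumptions different from ours. To our knowledge, they give neither the rate nor the constants below.

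The reduction of a minimax problem to a modulus of continuity goes back to Donoho and Liu (1991). Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019) bound such moduli in other mixture problems by complex analysis. Our proofs follow this general strategy.

## 4 Minimax risk and optimality of the estimators

The smoothness enters the constants through
$$\kappa_m=\frac1{m!}\inf\int_{-\infty}^\infty|u|^{2m+1}|H(u)|\,du, \tag{4.1}$$
where the infimum is over even entire functions $H$ of exponential type at most 2 with $H(0)=1$. This is the $L^1$ Nikolskii problem in dimension $2m+2$. In terms of the normalized Nikolskii constant $\mathcal L^*$ of Dai, Gorbachev and Tikhonov (2021), polar coordinates give $\kappa_m=(m+1)!/\mathcal L^*(2m+2)$. Their bounds $2^{-j}\le\mathcal L^*(j)\le1$ therefore yield
$$(m+1)!\le\kappa_m\le4^{m+1}(m+1)!.$$
For recent work on the extremal function, see Gonçalves, Radchenko and Ramos (2026) and Gorbachev (2026).

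In both versions of the method we put $r_n=\kappa_m(L/d)h^{m+1}$.

### 4.1 General supersmooth error case

The lower bounds use one of the next two conditions.

**Condition M.** $\mathrm E|Z|^p<\infty$ for some $p>0$.

**Condition H.** For some integer $s\ge1$:

(H1) $\liminf_{y\to-\infty}|y|^{2s}P(y-1\le Z\le y)>0$;

(H2) $\varphi_Z$ is $s$ times continuously differentiable off the origin, and for each $\varepsilon>0$ there is a constant $C$ such that
$$|\varphi_Z^{(j)}(t)|\le C(1+|t|^{-s})e^{-(1-\varepsilon)|t|^\beta/\gamma},\qquad t\ne0,\quad 0\le j\le s.$$

**Theorem 4.1.** *Assume Condition E, let $\mathcal F=\mathcal F(m,L,d,\eta)$, and use the general version, so that*
$$r_n=\kappa_m\frac Ld\Big\{\frac{\pi(\beta+1)}\beta\Big(\frac2\gamma\Big)^{1/\beta}\Big\}^{m+1}(\ln n)^{-(m+1)(1+1/\beta)} .$$

*(i) We have $\limsup R_n(\tau^*,\mathcal F)/r_n\le1$. For every kernel $K$ of order $m$, we have $\limsup R_n(\hat\tau_K,\mathcal F)/r_n\le\kappa_m(K)/\kappa_m$.*

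*(ii) If $d\eta<1$ and Condition M holds, then $\liminf R_n(\mathcal F)/r_n\ge(2+1/p)^{-(m+1)(1+1/\beta)}$.*

*(iii) If $d\eta<1$ and Condition H holds, then $R_n(\mathcal F)/r_n\to1$.*

### 4.2 Normal error case

Normal errors do not satisfy (H1), and their minimax constant is strictly smaller than the one above.

**Theorem 4.2.** *Let $Z\sim N(0,\sigma^2)$, let $\mathcal F=\mathcal F(m,L,d,\eta)$, and use the normal version, so that*
$$r_n=\kappa_m\frac Ld\Big(\frac\sigma{c_*}\Big)^{m+1}(\ln n)^{-3(m+1)/2}.$$
*Then the bounds of Theorem 4.1(i) hold with this $r_n$. If $d\eta<1$, then $R_n(\mathcal F)/r_n\to1$.*

**Corollary 4.1.** *Assume Condition E. There is one kernel $K$ such that*
$$R_n(\hat\tau_K,\mathcal F)=O\big((\ln n)^{-(m+1)(1+1/\beta)}\big)$$
*for all $m,L,d,\eta$. Suppose further that Condition H holds, or that the errors are normal and the normal version is used. Then for given $m$ and $\varepsilon>0$ there is a kernel $K$ with $\limsup R_n(\hat\tau_K,\mathcal F)/R_n(\mathcal F)\le1+\varepsilon$ for all $L,d,\eta$ with $d\eta<1$.*

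### 4.3 Discussion of the conditions

Condition H holds for symmetric stable laws of index $\beta<2$ (take $s=2$) and for Student laws with $\nu$ degrees of freedom (take $2s\ge\nu+1$). For Cauchy errors of scale $\sigma$, Theorem 4.1(iii) reads
$$R_n(\mathcal F)\sim\kappa_m(L/d)(4\pi\sigma/\ln^2n)^{m+1}.$$
Condition H also holds for the sum of independent normal and Cauchy variables. This sum has the same $\beta$ and $\gamma$ as its normal component. Since $c_*>c_2$, the minimax constant is not a function of $(\beta,\gamma)$ and the class alone.

The condition $d\eta<1$ lets a density stay slightly above $d$ on all of $(\tau,\tau+\eta)$. The upper bounds apply in particular to compactly supported densities, but we do not claim optimality over that subclass.

The vanishing of $f$ on one side of $\tau$ is essential. By the next result, a jump inside the support cannot be located uniformly at a rate faster than $(\ln n)^{-(m+1)/\beta}$.

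**Proposition 4.1.** *Assume Conditions E and M, and fix $m\ge1$ and $L>0$. Let $f_0=r+d\,1_{[\tau,\infty)}$ be a density, with $r$ continuous, $d>0$ and $\inf_x(1+x^2)f_0(x)>0$. For large $n$ there are densities $f_1=r+\zeta_n+d\,1_{[\tau+\delta,\infty)}$, with $\delta\asymp(\ln n)^{-(m+1)/\beta}$ and $\max_{j\le m}\|\zeta_n^{(j)}\|_\infty\le L$, such that the total variation distance between the laws of $(Y_1,\dots,Y_n)$ under $f_0$ and $f_1$ tends to zero.*

## 5 Proofs of the upper bounds

The two versions are treated together. All $O$ and $o$ terms are uniform in the sample and in the densities of the class considered. The symbol $O(h^\infty)$ means $O(h^N)$ for every $N$, or equivalently $O(\ell^{-N})$ for every $N$.

We use the following classical identities, valid for $g\in\mathcal S$ and $\lambda\in\Pi$:
$$\mathcal H\mathcal Hg=g,\quad(\mathcal Hg)'=-\mathcal HIg,\quad I\mathcal Hg=-\mathcal H(g'),\quad x\,\mathcal Hg=-\mathcal H\big((yg')'\big), \tag{5.1}$$
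$$\mathcal L(\mathcal Hg)(\lambda)=\lambda^{-1}\mathcal Lg(1/\lambda). \tag{5.2}$$
In (5.2), and whenever $\mathcal L$ is applied to an element of $\mathcal S$, the integral is over $[0,\infty)$.

The first identity is Fourier inversion in the plane, because
$$\mathcal Hg(|v|^2)=\pi^{-1}\int_{\mathbb R^2}e^{-2iu\cdot v}g(|u|^2)\,du. \tag{5.3}$$
The next three follow from Bessel's equation by integration by parts. Identity (5.2) follows from $\int_0^\infty e^{-\lambda x}J_0(2\sqrt{xy})\,dx=\lambda^{-1}e^{-y/\lambda}$.

Since $|\mathcal Hg|\le\|g\|_1$ on $[0,\infty)$, (5.1) shows that $\mathcal H$ maps $\mathcal S$ continuously into itself. It also shows that $\mathcal B$ is closed under differentiation, under $I$, and under multiplication by $x$.

Finally, $f,f',\dots,f^{(m)}$ are essentially bounded on $(\tau,\tau+\eta)$, uniformly in $f\in\mathcal F$. Indeed, on this interval $f$ is within $L\eta^m$ of its Taylor polynomial of degree $m-1$. That polynomial therefore has bounded $L^1$ norm there, and hence bounded coefficients. In particular, $\mathcal F\subset\mathcal F_{k_0}$ for some $k_0$.

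### 5.1 Intermediate results

Let $\omega(\lambda)=\pi^{-1}\int_{-1}^1\operatorname{Re}\lambda\,|\lambda-it|^{-2}dt$ be the harmonic measure of $[-i,i]$ in $\Pi$. Let $V_\beta$ be the Poisson integral on $\Pi$ of $-\frac12(1-|t|^\beta)_+$. Put $V=V_\beta$ in the general version and $V=V_*$ in the normal version.

**Lemma 5.1.** *The function $V$ is subharmonic on $\Pi$, is harmonic where $|\lambda|>1$, and satisfies $-\omega\le V\le0$. Moreover,*
$$V(\lambda)=-(c+o(1))\operatorname{Re}(1/\lambda)\qquad\text{as }|\lambda|\to\infty\text{ in }\Pi,$$
*and $c_2<c_*\le2/\pi$.*

**Lemma 5.2.** *There is a kernel which has every order. For each $m$, the infimum of $\kappa_m(K)$ over the kernels of order $m$ is $\kappa_m$.*

The next two lemmas show that compatible densities agree at scale $h$ near the boundary.

**Lemma 5.3.** *For each $\varepsilon>0$ there is a constant $C_0$ such that the following holds for large $n$. If $f,\tilde f\in\mathcal F$ are compatible, $\tau=\tau(f)\le\tau(\tilde f)$ and $F(w)=e^{w\tau}\mathcal L(f-\tilde f)(w)$, then*
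$$|F(w)|\le2\exp\{-(1-\varepsilon)h^{-1}\operatorname{Re}(1/w)\}\qquad\text{for }\operatorname{Re}w\ge C_0T .$$

**Lemma 5.4.** *Let $G\in\mathcal B$. For $f,\tilde f,\tau$ as in Lemma 5.3,*
$$\sup_{|\theta-\tau|\le h}\Big|\int G\Big(\frac{x-\theta}h\Big)(f-\tilde f)(x)\,dx\Big|=O(h^\infty).$$

**Lemma 5.5.** *Let $K$ have order $m$. For $f\in\mathcal F$, $\tau=\tau(f)$ and $|\theta-\tau|\le h$,*
$$|D_f(\theta)-f(\tau^+)(\theta-\tau)|\le L\kappa_m(K)h^{m+1}+O\big((\theta-\tau)^2/h\big)+O(h^\infty).$$

**Proposition 5.1.** *Any two compatible $f,\tilde f\in\mathcal F$ satisfy $|\tau(f)-\tau(\tilde f)|\le(2+o(1))r_n$.*

### 5.2 Proofs of the upper bounds in the theorems, and of the corollary

Let $f\in\mathcal F$ be the true density and $\tau=\tau(f)$. In the general version, $\mathrm E\Delta_n^2(f)\le2T/n$. In the normal version, $e^{-\lambda Y-\sigma^2\lambda^2/2}$ has mean $\mathcal Lf(\lambda)$. Its second absolute moment is
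$$e^{\sigma^2|\lambda|^2}\,\mathrm Ee^{-2uX}\le e^{\sigma^2|\lambda|^2-2u\tau},$$
so $\mathrm E\Delta_n^2(f)\le2\pi T^2/n$. By Markov's inequality, $f$ fails to be compatible with probability $O(T^2e^{-2\sqrt\ell})=O(h^\infty)$. The estimators are bounded, so this event is negligible. Suppose from now on that $f$ is compatible.

Proposition 5.1 gives $|\tau^*-\tau|\le(1+o(1))r_n$, which is the bound for $\tau^*$.

Now consider $\hat\tau_K$. The function $\Delta_n$ is continuous for the metric of Section 3, and $f\in\mathcal F_{k_0}$. Hence $\tilde f$ exists and belongs to $\mathcal F_{k_0}$. Proposition 5.1, applied to $\mathcal F_{k_0}$, gives $\tilde\tau-\tau=O(h^2)$. Apply Lemma 5.4 to $\mathcal F_{k_0}$ and Lemma 5.5 to $f$. For $|\theta-\tilde\tau|\le h^{3/2}$ we obtain
$$|D_{\tilde f}(\theta)-f(\tau^+)(\theta-\tau)|\le(1+o(1))L\kappa_m(K)h^{m+1}+O(h^{1/2})|\theta-\tau| .$$
For large $n$, $D_{\tilde f}$ therefore has opposite signs at $\tilde\tau\pm h^{3/2}$. Every zero $\theta$ between these points satisfies
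$$(d-o(1))|\theta-\tau|\le(1+o(1))L\kappa_m(K)h^{m+1}.$$
This proves the upper bounds in Theorems 4.1 and 4.2. Corollary 4.1 follows from the two theorems and Lemma 5.2. $\square$

### 5.3 Proofs of the intermediate results

**Proof of Lemma 5.1.** For $V_\beta$, the assertions follow from the Poisson formula and from $(2\pi)^{-1}\int_{-1}^1(1-|t|^\beta)\,dt=c_\beta$.

Since $\omega\ge1/2$ on the unit half-disc, $-\omega$ is a subharmonic minorant of $Q_*$. Take the supremum of all such minorants. Its upper semicontinuous regularization is subharmonic, and it lies below $Q_*$ because $Q_*$ is continuous. Thus $V_*$ exists and $-\omega\le V_*\le0$. A Poisson modification on a disc in $\Pi\cap\{|\lambda|>1\}$ stays below $Q_*=0$ there, so $V_*$ is harmonic on that set.

It follows that $V_*(1/z)$ is harmonic on the unit half-disc and tends to zero on its diameter. By reflection, $V_*(1/z)=-(c_*+O(|z|))\operatorname{Re}z$ for some constant $c_*$. The inequality $V_*\ge-\omega$ gives $c_*\le2/\pi$.

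By the maximum principle, the superharmonic function $V_2-V_*$ is nonnegative. For small $u>0$,
$$V_2(u)=-\pi^{-1}\{(1+u^2)\arctan(1/u)-u\}=-\tfrac12+\tfrac{2u}\pi+O(u^2)>Q_*(u).$$
So $V_2-V_*$ is not identically zero, and it is therefore positive throughout $\Pi$. Hopf's boundary lemma at $z=0$ gives $c_*>c_2$. $\square$

**Proof of Lemma 5.2.** Let $a$ be smooth with compact support in $(0,1)$ and $\int a=1$, and put $K=\mathcal Ha$. Then $K(0)=1$, and (5.1) gives $K_j(0)=\int a^{(j)}=0$ for all $j\ge1$.

If $K$ has order $m$, then $H(u)=m!\,u^{-2m}K_m(u^2)$ is admissible in (4.1). Hence $\kappa_m\le\kappa_m(K)$.

Conversely, let $H$ be admissible with a finite integral. We may take $H$ real on $\mathbb R$. Being integrable and of exponential type, it is bounded on $\mathbb R$ together with all its derivatives. Choose a real even Schwartz function $\chi$ of exponential type at most 2, with $|\chi|\le\chi(0)=1$ on $\mathbb R$. Define an entire function $P$ by
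$$P(u^2)=u^{2m}H((1-2\varepsilon)u)\chi(\varepsilon u)/m!\,.$$
Then $P\in\mathcal S$, and $P(z_1^2+z_2^2)$ has spherical exponential type at most $2(1-\varepsilon)$. By the Paley–Wiener theorem and (5.3), $\mathcal HP$ is supported in $[0,(1-\varepsilon)^2]$. Thus $P\in\mathcal B$. The function $K=P^{(m)}$ is a kernel of order $m$ with $K_m=P$, and
$$\kappa_m(K)\le\frac{(1-2\varepsilon)^{-2m-2}}{m!}\int|u|^{2m+1}|H(u)|\,du .$$
Let $\varepsilon\to0$ and take the infimum over $H$. $\square$

**Proof of Lemma 5.3.** The function $F$ is analytic on $\Pi$, continuous on its closure, and bounded by 2. We may assume that $F\not\equiv0$.

*General version.* Compatibility gives $\int_{-T}^T|F(it)\varphi_Z(t)|^2dt\le4e_n^2$. Applying $\ln x\le x^2$ to $x=|F(it)\varphi_Z(t)|/(2e_n)$, we get
$$\int_{-T}^T\ln\frac{|F(it)|}2\,dt\le1+\int_{-T}^T\{\ln e_n-\ln|\varphi_Z(t)|\}\,dt=-(1+o(1))\frac\pi h .$$
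Here we used Condition E and $\int_{-T}^T(\ell/2-|t|^\beta/\gamma)\,dt=\pi/h$.

The nonpositive subharmonic function $\ln(|F|/2)$ lies below the Poisson integral of its boundary values. For $|t|\le T$ and $\operatorname{Re}w\ge C_0T$, the Poisson kernel satisfies
$$\frac{\operatorname{Re}w}{\pi|w-it|^2}\ge\frac{\operatorname{Re}(1/w)}{\pi(1+1/C_0)^2}.$$
The claim follows for large $C_0$.

*Normal version.* Since $\tau\le\tau(\tilde f)$, compatibility gives
$$\iint|F(\lambda)|^2e^{-\sigma^2|\lambda|^2}du\,dt\le4e_n^2$$
over the half-disc of radius $2T$. Fix $0<\alpha<1/4$ and put $b=(1-4\alpha)^{1/2}$. For $z\in\Pi$ with $|z|\le1$, apply the submean inequality for $|F|^2$ on the disc of radius 1 about $T(bz+\alpha)$. For large $n$ this disc lies in the half-disc. As $\sigma^2T^2=\ell$, we obtain
$$\ln\frac{|F(T(bz+\alpha))|}2\le\frac\ell2\{|bz+\alpha|^2-1+o(1)\}\le\frac{\ell b^2}2(|z|^2-1).$$
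The left side is subharmonic and nonpositive on all of $\Pi$. It therefore lies below $\ell b^2Q_*(z)$, and hence below $\ell b^2V_*(z)$.

If $w=T(bz+\alpha)$ and $\operatorname{Re}w\ge C_0T$, then
$$|z|\ge C_0-1,\qquad\operatorname{Re}(1/z)\ge bT(1-1/C_0)\operatorname{Re}(1/w).$$
Lemma 5.1 now gives the claim, if $\alpha$ is small and $C_0$ is large. $\square$

**Proof of Lemma 5.4.** Measure $x$ and $\theta$ from $\tau$, and put $v=(x-\theta)/h$. Write $G=\mathcal Ha$, with $a$ supported in $[0,1-2\varepsilon]$. Take $C_0$ from Lemma 5.3, and put $R=C_0T$ and $\rho=2Rh=2C_0/(c\ell)$. Choose $S\ge2$ so large that
$$(1-2\varepsilon)/S^2\le(1-\varepsilon)/(S+2)^2.$$
Let $\mathcal C$ be the positively oriented boundary of $\{w:\operatorname{Re}w\ge R,\ |w-2R|\le SR\}$. Computing the residue at $2R$ gives
$$e^{-\rho v}J_0(2\sqrt{vy})=\frac1{2\pi i}\oint_{\mathcal C}\exp\Big\{-w(x-\theta)+\frac y{h(w-2R)}\Big\}\frac{dw}{w-2R}.$$
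Consequently,
$$\int e^{-\rho v}J_0(2\sqrt{vy})(f-\tilde f)(x)\,dx=\frac1{2\pi i}\oint_{\mathcal C}e^{w\theta}F(w)\exp\Big\{\frac y{h(w-2R)}\Big\}\frac{dw}{w-2R}. \tag{5.4}$$
On $\mathcal C$ we have $|w\theta|=O(1/\ell)$, $|w-2R|\ge R$, and
$$\operatorname{Re}\frac1w\ge\frac{\operatorname{Re}w}{(S+2)^2R^2},\qquad\operatorname{Re}\frac1{w-2R}\le\frac{(\operatorname{Re}w-2R)_+}{S^2R^2}.$$
Also $\operatorname{Re}w-(\operatorname{Re}w-2R)_+\ge R$, and $\mathcal C$ has length $O(R)$. By Lemma 5.3, for $0\le y\le1-2\varepsilon$ the quantity (5.4) is
$$O\Big(\exp\Big\{-\frac{1-\varepsilon}{(S+2)^2Rh}\Big\}\Big)=O(h^\infty).$$
Integrating against $a(y)$ gives $\int e^{-\rho v}G(v)(f-\tilde f)(x)\,dx=O(h^\infty)$.

The same conclusion holds for each of the functions $v^jG(v)$, which also belong to $\mathcal B$. Finally, for any $N$ and all $v\ge-1$,
$$\Big|G(v)-e^{-\rho v}\sum_{j<N}\frac{(\rho v)^j}{j!}G(v)\Big|\le e^\rho|\rho v|^N|G(v)|=O(\ell^{-N}).$$
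Since $v\ge-1$ on the support of $f-\tilde f$, the lemma follows. $\square$

**Proof of Lemma 5.5.** Put $v=(\tau-\theta)/h$ and integrate by parts $m$ times on $(\tau,\tau+\eta)$. The terms at $\tau+\eta$ and the integral beyond that point are $O(h^\infty)$. Therefore
$$D_f(\theta)=\sum_{j=1}^m(-h)^jf^{(j-1)}(\tau^+)K_j(v)+(-h)^m\int_\tau^{\tau+\eta}f^{(m)}(x)K_m\Big(\frac{x-\theta}h\Big)dx+O(h^\infty).$$
For $j\le m$ and $|v|\le1$ we have $K_j(v)=v^j/j!+O(|v|^{j+1})$. So the sum equals $f(\tau^+)(\theta-\tau)+O(hv^2)$. The integral term is at most $Lh^{m+1}\{\kappa_m(K)+O(|v|^{m+1})\}$ in absolute value. $\square$

**Proof of Proposition 5.1.** Let $\tau=\tau(f)\le\tilde\tau=\tau(\tilde f)$ and $\delta=\tilde\tau-\tau$. Fix a kernel $K$ of order $m$.

We first show that $\delta=o(h)$. For $P\in\mathcal B$, apply Lemma 5.4 with $G=P'$ and $\theta=\tau$. One integration by parts for each density gives
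$$f(\tau^+)P(0)-\tilde f(\tilde\tau^+)P(\delta/h)=O(h).$$
Suppose that $\delta/h\to v\in(0,\infty]$ along some sequence of samples and pairs, with $n\to\infty$. Take $P(x)=(1-x/v)K(x)$, which means $P=K$ if $v=\infty$. Then $P(0)=1$ and $P(\delta/h)\to0$. Since $\tilde f(\tilde\tau^+)$ is bounded, this contradicts $f(\tau^+)\ge d$.

We may now apply Lemma 5.5 to both densities at $\theta=\tau$. By Lemma 5.4, $D_f(\tau)-D_{\tilde f}(\tau)=O(h^\infty)$. Hence
$$d\,\delta\le2L\kappa_m(K)h^{m+1}+o(\delta)+O(h^\infty).$$
Since $K$ is arbitrary, Lemma 5.2 completes the proof. $\square$

## 6 Proofs of the lower bounds

### 6.1 Intermediate results

The first lemma is a dual form of (4.1). Related duality formulas appear in Hörmander and Bernhardsson (1993) and in Dai, Gorbachev and Tikhonov (2021).

**Lemma 6.1.** *For each $\varepsilon>0$ there is $g\in\mathcal S$ with $\mathcal Hg=-1$ on $[0,1]$ and $\|g^{(m)}\|_\infty\le(1+\varepsilon)/\kappa_m$.*

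Let $\Gamma$ be the imaginary axis in the general version, and the closed half-plane $\overline\Pi$ in the normal version.

**Lemma 6.2.** *For each $\varepsilon>0$ there are a real rational function $\Theta$ and numbers $M,N>0$, with $M\le(c+\varepsilon)N$, such that $|\Theta|\le1$ on $\overline\Pi$, $\Theta(\lambda)=1-M/\lambda+O(|\lambda|^{-2})$ at infinity, and*
$$\ln|\Theta(\lambda)|\le\tfrac N2(|\lambda|^\beta-1+\varepsilon),\qquad\lambda\in\Gamma. \tag{6.1}$$

**Lemma 6.3.** *Let $g$ and $\Theta$ be as above. There is a function $W$, analytic on $\Pi$, which is smooth and rapidly decreasing with all its derivatives on $\overline\Pi$, and there are functions $g_k\in\mathcal S$ with $g_k\to g$ in $\mathcal S$, such that*
$$1+\mathcal Lg_k(\lambda)=W(1/\lambda)\,\Theta(Mk\lambda)^k,\qquad\lambda\in\overline\Pi\setminus\{0\}.$$

### 6.2 Proofs of the lower bounds in the theorems, and of Proposition 4.1

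We treat three cases together: Condition M and Condition H with the general version, and normal errors with the normal version. Put $q=2+1/p$ in the first case and $q=1$ in the other two. Let $s$ be as in Condition H in the second case, and $s=1$ in the other two. By translation, assume $A=0$.

*Choice of scales.* Fix a small $\varepsilon>0$ and take the objects of Section 6.1. Define
$$k=s+\Big\lceil\frac{(1+\varepsilon)q\ell}{(1-\varepsilon)N}\Big\rceil,\qquad\bar T^\beta=\frac{\gamma(k-s)N}{2(1-\varepsilon)},\qquad\bar h=\frac1{Mk\bar T}.$$
Then $\bar h\to0$. Since $M\le(c+\varepsilon)N$,
$$\liminf_{n\to\infty}\bar h/h\ge(1-O(\varepsilon))\,q^{-1-1/\beta}. \tag{6.2}$$
By (6.1),
$$|\Theta(\lambda/\bar T)|^{k-s}\le n^{-(1+\varepsilon)q/2}e^{(1-\varepsilon)|\lambda|^\beta/\gamma},\qquad\lambda\in\Gamma. \tag{6.3}$$

*The two densities.* Choose $d'>d$ and $\eta'>\eta$ with $d'\eta'<1$. Let $f_*$ be the density on $[0,\infty)$ which equals $d'$ on $[0,\eta']$ and is a constant multiple of $(1+x)^{-2}$ beyond $\eta'$. Extend $g$ and $g_k$ by zero to the negative axis, and put
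$$\delta=2(1-\varepsilon)\kappa_m\frac L{d'}\bar h^{m+1},\qquad p_0(x)=f_*(x)+\frac{d'\delta}{2\bar h}\,g(x/\bar h).$$
For a function $\xi$ which is continuous on $[0,\delta]$ and zero elsewhere, let
$$\psi(x)=\xi(x)+\frac1{\bar h}\int_0^\delta g_k\Big(\frac{x-y}{\bar h}\Big)\xi(y)\,dy .$$
Choose $\xi$ so that $\psi=p_0$ on $[0,\delta]$. This is a Volterra equation whose integral operator has norm $O(\delta/\bar h)=o(1)$ on $C[0,\delta]$. It therefore has a solution, and $\xi=d'+o(1)$ uniformly on $[0,\delta]$. Put $p_1=p_0-\psi$, so that $p_1=0$ on $(-\infty,\delta]$.

Since $g_k\to g$ in $\mathcal S$ and $\delta/\bar h\to0$, we have, uniformly in $x>\delta$,
$$\psi^{(m)}(x)=\frac{d'\delta}{\bar h^{m+1}}\{g^{(m)}(x/\bar h)+o(1)\},\qquad|\psi(x)|\le C_j\frac\delta{\bar h}(1+x/\bar h)^{-j}\quad\text{for every }j.$$
For large $n$ it follows that

- $p_0\ge f_*/2$ on $(0,\infty)$, and $p_1\ge f_*/2$ on $(\delta,\infty)$;
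- $p_0(0^+)$ and $p_1(\delta^+)$ equal $d'+o(1)$;
- $|p_0^{(m)}|$ on $(0,\eta')$ and $|p_1^{(m)}|$ on $(\delta,\eta')$ are at most $(1-\varepsilon^2)L+o(1)$.

By Lemma 6.3,
$$\mathcal L\psi(\lambda)=\mathcal L\xi(\lambda)\,W\big(1/(\bar h\lambda)\big)\,\Theta(\lambda/\bar T)^k. \tag{6.4}$$
Letting $\lambda\to0$ gives $\int\psi=0$, so $\int p_0=\int p_1=1+O(\delta)$. For large $n$, the densities $f_i=p_i/\int p_i$ therefore belong to $\mathcal F$, and their boundary points are $0$ and $\delta$.

Let $\mathrm{TV}_n$ be the total variation distance between the two laws of the sample. We show in each case that $\mathrm{TV}_n\to0$. Put $\Psi=\psi*f_Z$. By the usual product inequalities for total variation and for the $\chi^2$ divergence, it is enough to prove that
$$\|\Psi\|_1=o(1/n)\qquad\text{or}\qquad\int\frac{\Psi^2}{f_**f_Z}=o(1/n). \tag{6.5}$$

*Under Condition M.* The first two factors in (6.4) are bounded on $\overline\Pi$. By (6.3), Condition E and Plancherel's identity, $\|\Psi\|_2=O(n^{-(1+\varepsilon)q/2})$. Moreover, $\int|y|^p|\Psi(y)|\,dy=O(1)$. Splitting the integral at $|y|=n^{(1+\varepsilon)/p}$ gives
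$$\|\Psi\|_1\le\sqrt2\,n^{(1+\varepsilon)/(2p)}\|\Psi\|_2+O(n^{-1-\varepsilon})=O(n^{-1-\varepsilon}). \tag{6.6}$$

*Under Condition H.* Put $\lambda=it$ in (6.4), and consider derivatives in $t$ of orders $0,\dots,s$.

- Those of the first factor are bounded.
- Those of the second are $O(\min(1,|t|)^{s+1})$. Indeed, $u\mapsto W(1/(iu))$ has bounded derivatives and vanishes to infinite order at zero, and $\bar h\le1$.
- Those of the third are $O(k^s|\Theta(it/\bar T)|^{k-s})$.

By (H2) and (6.3), the Fourier transform of $\Psi$ is thus $s$ times continuously differentiable on $\mathbb R$. Its derivatives up to order $s$ are $O(k^sn^{-(1+\varepsilon)/2}e^{-\varepsilon|t|^\beta/(2\gamma)})$. Hence
$$\int(1+y^{2s})\Psi^2(y)\,dy=O(\ell^{2s}n^{-1-\varepsilon}). \tag{6.7}$$

The function $f_**f_Z(y)$ is at least a constant multiple of $P(y-1\le Z\le y)$. On each half-line $[y_0,\infty)$ it is also at least a constant multiple of $(1+y^2)^{-1}$, since $P(Z<y_0)>0$. By (H1), it is therefore at least a constant multiple of $(1+y^{2s})^{-1}$ on $\mathbb R$. Together with (6.7), this proves (6.5).

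*Normal errors.* Condition (H2) holds with $s=1$, so (6.7) remains valid. For $y\ge0$, $f_**f_Z(y)$ is at least a constant multiple of $(1+y^2)^{-1}$. This settles the part of the second integral in (6.5) over $y\ge0$.

For $y<0$, invert the Laplace transform along the line $\lambda=u+it$ with $u=|y|/(2\sigma^2)$. By (6.3) and (6.4),
$$\begin{aligned}
|\Psi(y)|&=\Big|\frac1{2\pi}\int\mathcal L\psi(\lambda)e^{\sigma^2\lambda^2/2+\lambda y}\,dt\Big|\\
&\le Cn^{-(1+\varepsilon)/2}e^{(1-\varepsilon/2)\sigma^2u^2-u|y|}\\
&=Cn^{-(1+\varepsilon)/2}e^{-(1+\varepsilon/2)y^2/(4\sigma^2)} .
\end{aligned}$$
Restricting the convolution to $0\le x\le(1+|y|)^{-1}$ shows that $f_**f_Z(y)$ is at least a constant multiple of $(1+|y|)^{-1}e^{-y^2/(2\sigma^2)}$. The part of the integral over $y<0$ is thus $O(n^{-1-\varepsilon})$, and (6.5) holds.

*Conclusion.* For any estimator, $\hat\tau^2+(\hat\tau-\delta)^2\ge\delta^2/2$. Integrating against the minimum of the two sample densities gives
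$$R_n(\mathcal F)\ge\frac\delta2(1-\mathrm{TV}_n)^{1/2}=(1-\varepsilon+o(1))\,\kappa_m\frac L{d'}\bar h^{m+1}.$$
Use (6.2), and then let $\varepsilon\to0$ and $d'\to d$. We obtain
$$\liminf R_n(\mathcal F)/r_n\ge q^{-(m+1)(1+1/\beta)}.$$
With Section 5, this completes the proofs of Theorems 4.1 and 4.2. $\square$

**Proof of Proposition 4.1.** Take $\tau=0$. Let $\chi$ be a real Schwartz function whose Fourier transform equals 1 on $[-1,1]$. Put
$$S=C_1T,\qquad\delta=C_2S^{-m-1},\qquad\zeta_n(x)=d\int_0^\delta S\chi(S(x-y))\,dy.$$
Then $\|\zeta_n^{(j)}\|_\infty\le d\,\delta S^{j+1}\|\chi^{(j)}\|_\infty$, which is at most $L$ for $j\le m$ if $C_2$ is small. Also $\sup_x(1+x^2)|\zeta_n(x)|\to0$, and $r(0)=f_0(0^-)>0$. Thus $f_1=f_0-d\,1_{[0,\delta)}+\zeta_n$ is a density for large $n$.

The function $\psi=f_0-f_1$ satisfies $\int(1+|x|^p)|\psi|=O(1)$, and its Fourier transform vanishes on $[-S,S]$. If $C_1$ is large, Condition E gives $\|\psi*f_Z\|_2=O(n^{-2-1/p})$. The bound (6.6), with $\varepsilon=1$, finishes the proof. $\square$

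### 6.3 Proofs of the intermediate results

**Proof of Lemma 6.1.** Consider the nonempty affine set
$$\mathcal E=\{\phi\in\mathcal S:(\mathcal H\phi)^{(m)}=1\text{ on }[0,1]\},$$
and let $D=\inf_{\mathcal E}\|\phi\|_\infty$. For $\phi\in\mathcal E$, the function $g=-(-I)^m\phi$ satisfies $g^{(m)}=-\phi$. By (5.1), it also satisfies $\mathcal Hg=-1$ on $[0,1]$. It is therefore enough to show that $D\le1/\kappa_m$, and we may assume that $D>0$.

By the Hahn–Banach theorem in $C_0[0,\infty)$, there is a signed measure $\nu$ of total variation 1 with $\int\phi\,d\nu=D$ for all $\phi\in\mathcal E$. The function $a(y)=\int J_0(2\sqrt{xy})\,d\nu(x)$ is bounded and continuous. Fubini's theorem gives
$$\int\phi\,d\nu=\int a\,\mathcal H\phi,\qquad\phi\in\mathcal S. \tag{6.8}$$
Thus $\int a\,b=D$ for every $b\in\mathcal S$ with $b^{(m)}=1$ on $[0,1]$. Varying $b$, we find that $a=0$ on $[1,\infty)$, that $\int y^ja(y)\,dy=0$ for $j<m$, and that $\int y^ma(y)\,dy=m!\,D$.

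Put $P(x)=\int_0^1J_0(2\sqrt{xy})a(y)\,dy$. By (6.8), $d\nu=P\,dx$, so $\int_0^\infty|P|=1$. The power series of $J_0$ gives $P(x)=(-1)^mDx^m/m!+O(x^{m+1})$. Since $|J_0(z)|\le e^{|z|}$, the function
$$H(u)=(-1)^mm!\,P(u^2)/(Du^{2m})$$
is admissible in (4.1). Hence $\kappa_m\le1/D$. $\square$

**Proof of Lemma 6.2.** Let $Q=V_\beta$ in the general version and $Q=Q_*$ in the normal version. In both, $Q$ is continuous on $\overline\Pi$, $V\le Q$, and $Q(\lambda)=(|\lambda|^\beta-1)/2$ for $\lambda\in\Gamma$ with $|\lambda|\le1$. Let $\Omega$ be the closed unit half-disc. Choose $0<\alpha<1$ such that $Q(\lambda+\alpha)\le Q(\lambda)+\varepsilon/8$ on $\Omega$.

The function $U(\lambda)=\max\{V(\lambda),-\operatorname{Re}\lambda/\alpha\}$ is bounded and subharmonic. It tends to zero at every boundary point of $\Pi$, including infinity. Since $V\ge-\omega$, it equals $V$ wherever $\operatorname{Re}\lambda\ge\alpha$ or $|\lambda|\ge2$.

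By the Riesz decomposition theorem, a subharmonic function whose least harmonic majorant is zero is the negative of the Green potential of its Riesz measure (Armitage and Gardiner (2001), Chapter 4). Thus
$$U(\lambda)=\int G(\lambda,\zeta)\,d\nu(\zeta),\qquad G(\lambda,\zeta)=\ln\Big|\frac{\lambda-\zeta}{\lambda+\bar\zeta}\Big|,$$
for a positive measure $\nu$ on $\Pi\cap\{|\zeta|\le2\}$. We have
$$-G(\lambda,\zeta)=\frac12\ln\Big(1+\frac{4\operatorname{Re}\lambda\operatorname{Re}\zeta}{|\lambda-\zeta|^2}\Big). \tag{6.9}$$
Letting $\lambda\to+\infty$ and using Lemma 5.1, we find $2\int\operatorname{Re}\zeta\,d\nu=c$.

By (6.9), $-G(\lambda,\zeta)\le C\operatorname{Re}\zeta$ for $\lambda\in\Omega+\alpha$ and $\operatorname{Re}\zeta\le\alpha/2$. Remove from $\nu$ its part in a sufficiently thin strip along the imaginary axis. What remains is a nonzero finite measure $\nu'$, compactly supported in $\Pi$, with
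$$\int G(\lambda,\zeta)\,d\nu'(\zeta)\le Q(\lambda)+\varepsilon/8,\qquad\lambda\in\Omega+\alpha.$$
The continuous functions $\int\max(G,-t)\,d\nu'$ decrease to the left side as $t\to\infty$. By compactness, one of them lies below $Q+\varepsilon/4$ on $\Omega+\alpha$. Fix this $t$.

Approximate $\nu'$ weakly, as $N\to\infty$, by measures which put mass $1/N$ at each of finitely many points $\zeta_j$ of its support, with repetitions allowed. The kernel $\max(G,-t)$ is jointly continuous, so its integrals converge uniformly on $\Omega+\alpha$. For large $N$, therefore,
$$\frac1N\sum_jG(\cdot,\zeta_j)\le Q+\frac{3\varepsilon}8\ \text{ on }\Omega+\alpha,\qquad M:=2\sum_j\operatorname{Re}\zeta_j\le(c+\varepsilon)N .$$
Define
$$\Theta(\lambda)=\prod_j\frac{\lambda+\alpha-\zeta_j}{\lambda+\alpha+\bar\zeta_j}.$$
This function has modulus at most 1 on $\overline\Pi$ and has the stated expansion at infinity. It satisfies (6.1) for $|\lambda|\le1$ by construction, and for $|\lambda|>1$ because the right side is then positive. To make it real, multiply it by $\overline{\Theta(\bar\lambda)}$ and double $M$ and $N$. $\square$

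**Proof of Lemma 6.3.** The function $b=(\mathcal Hg)'$ belongs to $\mathcal S$, vanishes on $[0,1]$, and has integral 1. Put
$$W(z)=\int_0^\infty e^{-yz}b(1+y)\,dy=e^z\mathcal Lb(z).$$
All derivatives of $b(1+y)$ vanish at $y=0$. Integration by parts shows that $W$ has the stated decay. Also $W(0)=1$.

The rational function $\vartheta(z)=\Theta(M/z)$ is bounded by 1 on $\overline\Pi$, has bounded derivatives there, and equals $1-z+O(z^2)$ near zero. Each derivative of $\vartheta(z/k)^k$ is therefore bounded on $\overline\Pi$, uniformly in $k$. It converges locally uniformly to the corresponding derivative of $e^{-z}$. Hence
$$U_k(z):=W(z)\vartheta(z/k)^k\longrightarrow\mathcal Lb(z)$$
in the Schwartz topology on the imaginary axis.

Each $U_k$ belongs to the Hardy space $H^2(\Pi)$. By the Paley–Wiener theorem, $U_k=\mathcal Lb_k$ for a real Schwartz function $b_k$ supported in $[0,\infty)$. We have $b_k\to b$ in $\mathcal S$, and $\int b_k=U_k(0)=1$.

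Put $g_k=-\mathcal HIb_k$. Then $g_k\to-\mathcal HIb=g$ in $\mathcal S$. By (5.2), with $z=1/\lambda$,
$$\mathcal Lg_k(\lambda)=-z\,\mathcal L(Ib_k)(z)=U_k(z)-1 .$$
This is the required identity on $\Pi$, and it extends to $\overline\Pi\setminus\{0\}$ by continuity. $\square$
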